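# Exact Approximation Thresholds for Two-Level Dynamic Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-level dynamic ranking places an expandable list of documents under each first-level result, and it may not repeat a document. Its rows therefore compete both for users and for documents. We determine how this limits efficient ranking algorithms. Let $N$ and $M$ be independent Poisson variables of mean 1. For the square-root measure of Raman, Joachims and Shivaswamy, the approximation threshold is exactly $(\mathbb E\sqrt N)^2=0.5978\ldots$, the square of the threshold for static rankings. For the measure $x^\theta$ it is $\mathbb E(N/(1+M))^\theta$, provided a second-level result is worth at most a quarter of a first-level one. For users who are satisfied after $c$ results, it tends to $0.4762\ldots$ as $c$ grows, whereas the static threshold tends to 1. One algorithm attains all these values, and one NP-hardness reduction matches them.

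## 1 Introduction

A ranking for an ambiguous query should reach many intents (*diversity*) and give each of them many results (*depth*). Raman, Joachims and Shivaswamy [15] proposed two-level dynamic rankings to serve both goals. A user expands the relevant first-level results and reads the documents below them. Since a user may expand several rows, no document is allowed to appear twice.

This rule means that a document that deepens one row is lost to all the others. What exactly does this competition for documents cost an efficient algorithm?

We show that the answer is governed by the random variable
$$Q=\frac{N}{1+M},\qquad N,M\ \text{independent Poisson of mean }1 .$$
Informally, where the optimum serves a user with one full row, an efficient algorithm serves that user with $N$ rows, each sharing its documents with $M$ rivals. Writing $m_\theta=\mathbb E[N^\theta;N\ge1]$, we obtain the last column of the following table.

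| Measure | Static threshold | Two-level threshold |
|---|---|---|
| PREC, $g(x)=x$ | $1$ | $1-1/e$ |
| SQRT, $g(x)=\sqrt x$ | $m_{1/2}=0.7731\ldots$ | $m_{1/2}^2=0.5978\ldots$ |
| $x^\theta$, second level discounted by at least 4 | $m_\theta$ | $m_\theta\,m_{1-\theta}$ |
| $\min(x,c)$, as $c\to\infty$ | $1$ | $0.4762\ldots$ |

For power measures, the cost thus splits into a diversity factor $m_\theta$ and a depth factor $m_{1-\theta}$. The SQRT result holds in the setting that [15] uses for its learning experiments: binary relevance and unit discounts.

## 2 Related Work

Dynamic rankings were introduced by Brandt et al. [3]. For two levels, Raman et al. [15] state a guarantee of $1-e^{-(1-1/e)}\approx0.4685$ for a nested greedy algorithm, in the spirit of Hochbaum and Pathria [11]. Section 3 shows that this guarantee fails under the no-repetition rule.

Static ranking with these measures is the concave coverage problem. Extending Feige [9] and Dudycz et al. [7], Barman, Fawzi and Fermé [2] proved that its threshold is $\inf_{j\ge1}\mathbb E\,g(\mathrm{Poi}(j))/g(j)$ for sublinear $g$. This gives the nontrivial static entries above. Fahrbach et al. [8] recently gave faster algorithms. In these problems the available sets are fixed, while our rows must be assembled from a shared supply.

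Our rounding is a form of contention resolution [10]. Poisson multiplicities and equal sharing come from Bruggmann and Zenklusen [4], who found the constant $0.4762\ldots$ as the optimum for monotone contention resolution on bipartite matchings. Here the same constant limits all polynomial-time algorithms. Our reduction extends Feige's partition systems [9], and its use of tuples of vertices is borrowed from Moshkovitz's fortification [13].

## 3 Two-Level Rankings without Repetition

There are $n$ documents and a set of intents. Intent $t$ has probability $p_t$ and a set $D_t$ of relevant documents. A **ranking** has at most $L$ **rows**, each consisting of a **head** and at most $W$ **tails**, and no document occurs twice. Both $L$ and $W$ are part of the input. Unused positions can be padded.

Intent $t$ **finds** $d\in D_t$ if $d$ is a head, or a tail of a head in $D_t$. For a fixed rational $\sigma\ge0$, the **score** of $t$ is
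$$X_t=\#\{\text{documents found by }t\}+\sigma\cdot\#\{\text{heads in }D_t\}.$$
The **utility** is $\sum_tp_t\,g(X_t)$, and OPT is its maximum. The function $g\not\equiv0$ is continuous, concave, non-decreasing and efficiently computable, with $g(0)=0$. This is the measure of [15] with binary relevance and discounts $\gamma_i=1+\sigma$, $\gamma_{ij}=1$. Their experiments use $\sigma=0$.

A small example shows why the no-repetition rule matters. Let $\sigma=0$, $L\ge W+1$, and let $g$ be strictly increasing. Each of $d_0,\dots,d_W$ is relevant to a private intent of probability $(1-\eta)/(W+1)$ and to one common intent of probability $\eta$. All other documents are irrelevant. Nested greedy [15, Algorithm 1] puts all of $d_0,\dots,d_W$ in its first row, while the optimum makes each a head. As $\eta\to0$ the ratio tends to $1/(W+1)$, which is below $0.4685$ already for $W=2$. The proof in [15] needs the optimal rows to remain available, and here they do not.

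## 4 Thresholds of Performance Measures

The **threshold** $\tau(g)$ is the supremum of all $\alpha$ for which a randomized polynomial-time algorithm achieves expected utility at least $\alpha\cdot\mathrm{OPT}$ on every instance. Define
$$\rho(g)=\inf_{x>0}\frac{\mathbb E\,g(xQ)}{g(x)}.$$
We use the identity $\mathbb E[Nf(N)]=\mathbb Ef(N+1)$ throughout. It gives $\rho(x^\theta)=m_\theta m_{1-\theta}$ and
$$\rho(\min(x,1))=\mathbb E\min(1,Q)=\mathbb E\frac1{1+\max(N,M)}=0.4762\ldots$$

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$.*

*(a) For every $\sigma\ge0$, $\tau(\sqrt x)=m_{1/2}^2$ and $\tau(x)=1-1/e$.*

*(b) For $\sigma\ge3$ and $0<\theta\le1$, $\tau(x^\theta)=m_\theta m_{1-\theta}$.*

*(c) Let $g$ have finite slope at $0$, and put $g_c(x)=g(x/c)$. For every $\sigma\ge0$, $\tau(g_c)\to\rho(g)$ as $c\to\infty$.*

Sections 5 and 6 prove the lower bounds on $\tau$, which are unconditional. Section 7 proves the upper bounds.

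## 5 Computing Dynamic Rankings

### 5.1 The Algorithm

Let $G(a,z)=z\,g(a/z)$, with $G(a,0)=0$. This function is concave, non-decreasing and homogeneous of degree one, hence superadditive. It is also supermodular, since $g'(a/z)$ is non-decreasing in $z$.

We use variables $y_h$ for heads and $x_{hd}$ for placing $d$ in the row of $h$, with $x_{hh}=y_h$. A variable $z_{th}$ gives the fraction of intent $t$'s *attention* devoted to row $h$. The relaxation is
$$\max\ \sum_tp_t\sum_{h\in D_t}G(b_{th},z_{th}),\qquad b_{th}=\sigma y_h+\sum_{d\in D_t}x_{hd},\tag{1}$$
over non-negative variables satisfying
$$\sum_hy_h\le L,\quad x_{hd}\le y_h,\quad\sum_{d\ne h}x_{hd}\le Wy_h,\quad\sum_hx_{hd}\le1,\quad z_{th}\le y_h,\quad\sum_hz_{th}\le1 .$$
A ranking gives a feasible point of the same value through $z_{th}=b_{th}/X_t$. Here and below, $0/0=0$.

To solve (1), replace $g$ by its piecewise linear interpolation at the $O(n^2)$ possible scores, held constant beyond the largest. This is a linear program, and its solution has value at least OPT in (1).

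> **Algorithm 1.**
> 1. Solve the relaxation.
> 2. *Open* each document $h$ as a head, independently with probability $y_h$.
> 3. Each open $h$ requests a set $R_h$ of at most $W$ other documents, drawn by randomized pipage rounding with marginals $(1-e^{-x_{hd}})/y_h$. On each $d\in R_h$ it places a $\mathrm{Poi}(x_{hd})$ number of bids, conditioned to be positive.
> 4. Each unopened document with a bid joins the row of a uniformly chosen bid.
> 5. If there are more than $L$ rows, keep $L$ of them uniformly at random.

Randomized pipage rounding does not look at the objective. For every submodular function, its expected value is at least that of independent rounding with the same marginals [5, 6].

**Lemma 1.** *Let $S_t$ be the score of $t$ when the requests in step 3 are independent and step 5 is omitted. Algorithm 1 has expected utility at least $\sum_tp_t\,\mathbb Eg(S_t)-\mathrm{OPT}/\sqrt L$. The last term is absent if $y$ is integral.*

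*Proof.* Draw in advance a bid count for every pair $(h,d)$, and random priorities that decide step 4. Fix everything except $R_h$. The score of $t$ then has the form $\text{const}+\sum_{d\in R_h}\Delta_d$. All $\Delta_d$ are non-negative if $h\in D_t$, and all are non-positive otherwise. In both cases $g$ of the score is submodular in $R_h$. So we may make the requests independent, one head at a time, without increasing the expected utility.

Utility is also submodular in the set of rows kept. If $r>L$ rows are open, step 5 therefore retains at least an $L/r$ fraction of it in expectation. What it retains is at most OPT, so it loses at most $(r/L-1)\mathrm{OPT}$. Finally, $\mathbb E(r-L)_+\le\sqrt L$. ∎

If $L\le\varepsilon^{-2}$, we try every set of heads and fix $y$ accordingly. Hence a ratio of $\alpha-\varepsilon$ follows once we prove, for every feasible point and every intent,
$$\mathbb Eg(S)\ge\alpha\cdot\mathrm{val},\qquad \mathrm{val}=\sum_{h\in D_t}G(b_h,z_h).$$
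From now on we fix $t$, drop it from subscripts, and set $z_h=0$ for $h\notin D_t$. Heads with $y_h=0$ are ignored.

Let $B$ be the indicator vector of open heads, $k$ the number of relevant open heads, and $\mu=\mathbb E[S\mid B]$. If $k=0$ then $S=0$. Otherwise, given $B$, the variable $S-1$ is a sum of independent $[0,1]$-valued variables. Such a sum is below the Poisson variable of equal mean in convex order (see [2, Lemma 2.2]). Thus, for concave $f$,
$$\mathbb E[f(S)\mid B]\ge\mathbb Ef(1+Z),\qquad Z\sim\mathrm{Poi}(\mu-1).\tag{2}$$

### 5.2 Sharing Documents and Attention

We analyze $\mu$ through an auxiliary process. Each head $h$ generates a Poisson process $\Pi_h$ of **copies** at rate $y_h$. Independently, each copy bids for each $d$ with probability $x_{hd}/y_h$, and is **marked** with probability $r_h=z_h/y_h$.

We couple $\Pi_h$ with $B_h$, independently for each $h$, so that $\Pi_h$ is empty when $B_h=0$. This is possible whenever the total rate of $\Pi_h$ is at most $-\ln(1-y_h)$. The number of bids by $h$ for $d\neq h$ is then $\mathrm{Poi}(x_{hd})$ and vanishes when $h$ is unopened. Given $B$, it therefore has the same law as in the algorithm.

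Let $T_d$ count the bids for $d$, and let $J$ count the marks. We add independent dummy points, each an unmarked bid or a mark without bids, so that $T_d$ and $J$ have mean exactly 1. Then, for $d\in D_t$,
$$\Pr[t\text{ finds }d\mid B]\ \ge\ \mathbb E\big[\#\{\text{bids for $d$ by relevant heads}\}/T_d\ \big|\ B\big].\tag{3}$$

For a function $F$ of the whole process $\Pi$, put $\mathcal E_h[F]=(B_h/y_h)\,\mathbb E[F(\Pi)\mid B_{-h}]$. If $\xi$ ranges over the points of $\Pi_h$ of some type that has rate $a$, then
$$\mathbb E\Big[\sum_\xi F(\Pi-\xi)\ \Big|\ B\Big]=a\,\mathcal E_h[F].\tag{4}$$
This is Mecke's formula [12], together with the fact that the sum vanishes when $B_h=0$.

Now split each $b_h$ into **pieces**. Piece $i$ has a head $h(i)$ and a weight $a_i$, and the weights of the pieces of $h$ sum to $b_h$. Put $\zeta_i=a_iz_{h(i)}/b_{h(i)}$, so that $\sum_iG(a_i,\zeta_i)=\mathrm{val}$. Give each piece a **share** $s_i\ge0$ and an **attention** $w_i\ge0$, both functions of $\Pi$, and define
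$$A=\sum_ia_i\,\mathcal E_{h(i)}[s_i],\qquad\Omega=\sum_i\zeta_i\,\mathcal E_{h(i)}[w_i].$$
Superadditivity, homogeneity and Jensen's inequality give
$$\mathbb E\,G(A,\Omega)\ge\sum_i\mathbb E\,G(a_is_i,\zeta_iw_i).\tag{5}$$

The counts $T_d$ and $J$ are dependent, because a marked copy may bid for $d$. The next lemma shows that this helps.

**Lemma 2.** *Let $T=C+T_0$ and $J=C+J_0$, where $C,T_0,J_0$ are independent Poisson variables of means $\ell,a-\ell,b-\ell$. For bounded supermodular $F$, the value $\mathbb EF(T,J)$ is non-decreasing in $\ell$. Moreover, with $u(a)=\mathbb E(1+\mathrm{Poi}(a))^{-1/2}$,*
$$\mathbb E\big[(1+T)^{-1/2}(1+J)^{-1/2}\big]\ge u(a)u(b)+\ell\,u'(a)u'(b).$$

*Proof.* Differentiating the Poisson probabilities gives $\frac{d}{d\ell}\mathbb EF(T,J)=\mathbb E\,\Delta_1\Delta_2F(T,J)$, where $\Delta$ is the forward difference. This proves the first claim. Now take $F(i,j)=f(i)f(j)$ with $f(j)=(1+j)^{-1/2}$. The first derivative at $\ell=0$ is $u'(a)u'(b)$, and the second derivative is $\mathbb E[\Delta^2f(T)\,\Delta^2f(J)]\ge0$. ∎

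**Lemma 3.** *For $0\le\delta\le\sigma/e$, we have $\mathbb E\,g(\mu-\delta k)\ge\rho(g)\cdot\mathrm{val}$.*

*Proof.* For $h,d\in D_t$, take a piece of weight $x_{hd}$ with share $1/(1+T_d)$. If $\sigma>0$, also take a *bonus piece* of weight $\sigma y_h$ with constant share $1-\delta/\sigma$. Every piece has attention $1/(1+J)$.

By (3) and (4), $A\le\mu-\delta k$ and $\Omega\le1$. Hence $G(A,\Omega)\le g(\mu-\delta k)$.

We claim that each term of (5) with $\zeta_i>0$ is at least
$$\mathbb E\,G\Big(\frac{a_i}{1+M},\frac{\zeta_i}{1+N}\Big)=\zeta_i\,\mathbb E\,g\Big(\frac{a_i}{\zeta_i}Q\Big)\ge\rho(g)\,G(a_i,\zeta_i).$$
For ordinary pieces this is Lemma 2. For bonus pieces it is Jensen's inequality, since $1-\delta/\sigma\ge1-1/e=\mathbb E(1+M)^{-1}$. Summing over the pieces finishes the proof. ∎

### 5.3 Guarantees for PREC, Powers and Rescaled Measures

For PREC, $\mathbb ES=\mathbb E\mu$, so Lemma 3 with $\delta=0$ gives the ratio $1-1/e$.

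For Theorem 1(b), inequality (2) gives $\mathbb E[1/S\mid B]\le1/(\mu-1)$ when $k\ge1$. By Jensen's inequality, $\mathbb E[S^\theta\mid B]\ge(\mu-1)^\theta\ge(\mu-k)^\theta$. Now apply Lemma 3 with $\delta=1\le\sigma/e$.

For Theorem 1(c), note that $\mathrm{Var}(S\mid B)\le\mu$. If $\mu\ge c^{1/4}$, concavity gives
$$\mathbb E[g_c(S)\mid B]\ge g_c(\mu)\,\mathbb E[\min(1,S/\mu)\mid B]\ge(1-c^{-1/8})\,g_c(\mu).$$
If $\mu<c^{1/4}$, put $\eta=c^{-1/2}$ and use
$$g_c(S)\ge\frac{g(\eta)}{\eta}\cdot\frac{S-\eta S^2}{c},\qquad g_c(\mu)\le g'(0)\,\frac\mu c,\qquad\mathbb E[S^2\mid B]\le\mu^2+\mu .$$
In both cases $\mathbb E[g_c(S)\mid B]\ge(1-o(1))\,g_c(\mu)$ uniformly. Lemma 3 and $\rho(g_c)=\rho(g)$ give the bound.

## 6 The Square-Root Measure

When $\sigma=0$, there is no bonus to pay for the fluctuation of $S$ around $\mu$. We show that for SQRT the algorithm still loses nothing. Write $m=m_{1/2}=u(1)$. Summing the Poisson series gives
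$$0.7731<m<0.7732,\qquad u'(1)<-0.1736,\qquad u(\tfrac12)>0.8718,\qquad u'(\tfrac12)<-0.2235 .$$

### 6.1 The Cost of Fluctuation

**Lemma 4.** *The variance $V=\mu-(\mathbb E[\sqrt S\mid B])^2$ satisfies $V\le\min(1/4,\ \mu/16)$.*

*Proof.* Assume $k\ge1$ and put $\lambda=\mu-1$. We use (2) and the Poisson Poincaré inequality $\mathrm{Var}f(Z)\le\lambda\,\mathbb E(\Delta f(Z))^2$ [12]. They give
$$V\le\mathrm{Var}\sqrt{1+Z}\le\mathbb E\psi(Z),\qquad\psi(j)=j\big(\sqrt{j+1}-\sqrt j\big)^2<\tfrac14 .$$
Also $\psi(j)\le\frac17\mathbf 1[j\ge1]+0.03j$, as one checks directly for $j\le3$. Hence $V\le\frac17(1-e^{-\lambda})+0.03\lambda$. The function $\frac17(1-e^{-\lambda})-0.0325\lambda$ is largest at $e^{-\lambda}=0.2275$, where it is below $0.0623$. So $V\le(1+\lambda)/16$. ∎

The fluctuation can thus be paid for with a quarter of a document, with a fifteenth of the attention, or with a mixture. For any $P\in[0,1]$ we have $\mu-PV\ge15V$, and therefore
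$$\Big(\mu-\frac P4\Big)\frac{14+P}{15}\le(\mu-PV)\Big(1-\frac{1-P}{15}\Big)\le\mu-V.\tag{6}$$
Heads with small $y_h$ will pay mainly from their own document. Heads with large $y_h$ will pay with attention, which they recover on the event $J=0$.

### 6.2 Paying the Cost

**Lemma 5.** *For $g(x)=\sqrt x$ and every $\sigma\ge0$, we have $\mathbb E\sqrt S\ge m^2\cdot\mathrm{val}$.*

*Proof.* We refine the pieces of Lemma 3.

**Attention.** Call each marked copy of $h$ **paying**, independently with probability $\pi_h=(1-2y_h)_+$. Give each unmarked copy a **token** with probability $r_h$. Add further tokens to $\Pi_h$, as separate points, at rate $z_hr_h(1-\pi_h)/4\le y_h^2/2$. The coupling remains possible, because $y+y^2/2\le-\ln(1-y)$.

The tokens of $h$ have total rate
$$z_h'=z_h\big(1-r_h+r_h(1-\pi_h)/4\big)\le z_h .$$
Let $J'$ count all tokens, padded with dummies to mean 1. Define
$$w=\frac1{1+J},\qquad w'=\frac{\mathbf 1[J=0]}{1+J'},\qquad w^{(\kappa)}=\frac{14}{15}\,(w+\kappa w').$$
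Split every piece of $h$ in the proportions of paying, other marked, and unmarked copies, namely $r_h\pi_h$, $r_h(1-\pi_h)$ and $1-r_h$. Give the three parts attention $w$, $w^{(1/4)}$ and $w^{(1)}$ respectively. Put
$$P=\sum_hz_h\pi_h\,\mathcal E_h[w]=\mathbb E\big[\#\{\text{paying copies}\}/J\ \big|\ B\big].$$
By (4), $\sum_hz_h\mathcal E_h[w]\le\Pr[J\ge1\mid B]$ and $\sum_hz'_h\mathcal E_h[w']\le\Pr[J=0\mid B]$. Since $r_h\le1$, it follows that $\Omega\le(14+P)/15$.

**Shares.** Fix $d\in D_t$. Let $\ell\le1$ be the rate of marked bids for $d$. A bid for $d$ by a paying copy of $d$ itself is a **toll**. Tolls have rate $v=z_d\pi_d\le1/8$.

Every other marked bid for $d$ is **protected**, independently with probability $1-f$. Here $f=(\ell-\frac12)/(\ell-v)$ if $\ell>\frac12$, and $f=0$ otherwise. We have $f\le0.6\,\ell$, because the quadratic $0.6\,\ell(\ell-\frac18)-(\ell-\frac12)$ has no real root.

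Let $O$ count the tolls, and let $C$ count tolls and protected bids together. Then $C$ has mean at most $\frac12$, and $C\le\min(J,T_d)$. With $s=1/(1+T_d)$, split the pieces further by type of bid, and assign the shares
$$\frac3{4(1+C)}\ \text{ to tolls},\qquad s\ \text{ to protected bids},\qquad s\,\mathbf 1[O=0]\ \text{ to all other bids}.$$
Bonus pieces have share 1.

Consider the total that the relevant bids for $d$ receive on the left of (4). If $O=0$, it is the ratio in (3). If $O\ge1$, then $d$ is open, and the total is at most $1-O/(4C)\le1-O/(4J)$. Each paying copy produces exactly one toll, so summing over $d$ gives $A\le\mu-P/4$.

By (6), $\mathbb E[\sqrt S\mid B]\ge\sqrt{A\Omega}$. By (5), it remains to show that $\mathbb E\sqrt{s_iw_i}\ge m^2$ on weighted average over the pieces of each head.

**Three estimates.** First, Lemma 2 gives
$$\mathbb E\sqrt{sw}\ge m^2+0.03\,\ell.\tag{7}$$

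Second, let $\tilde s=1/(1+\tilde T)$, where $\tilde T$ counts the unmarked bids for $d$. The pair $(\tilde s,J')$ is independent of $J$, and $s\le\tilde s$ with equality when $J=0$. Thus $\mathbb E\sqrt{sw}\le m\,\mathbb E\sqrt{\tilde s}$. Lemma 2, applied to $\tilde T$ and $J'$, gives
$$\mathbb E[\sqrt s\,w']\ge e^{-1}(1-e^{-1})\,\mathbb E\sqrt{\tilde s}\ge0.3\,\mathbb E\sqrt{sw}.$$
By concavity, $\sqrt{w+\kappa w'}\ge\sqrt w+(\sqrt{1+\kappa}-1)w'$. So replacing $w$ by $w^{(\kappa)}$ multiplies $\mathbb E\sqrt{sw}$ by at least $\sqrt{14/15}\,\big(1+0.3(\sqrt{1+\kappa}-1)\big)$. In particular,
$$\mathbb E\sqrt{sw^{(1/4)}}\ge\mathbb E\sqrt{sw},\qquad\mathbb E\sqrt{sw^{(1)}}\ge1.086\,\mathbb E\sqrt{sw}.\tag{8}$$

Third, when $O\ge1$ we have $w'=0$, so every attention is at most $w$. The factor $\mathbf 1[O=0]$ therefore costs at most
$$\mathbb E\Big[O\cdot\frac{s+w}2\Big]=v\,\mathbb E\frac1{2+N}=\frac ve<0.046.\tag{9}$$

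**The four types of piece.**

- Bonus pieces obtain at least $m^2$ by (7) and (8), since $1\ge s$.
- Unmarked bids obtain at least $1.086\,m^2-0.046>m^2$.
- Marked bids other than tolls, averaged over protection, obtain at least $m^2+0.03\,\ell-0.046f\ge m^2$.
- For tolls, enlarge $C$ within $J$ to mean $\frac12$, which only lowers the share. By Lemma 2 they obtain at least
$$\frac{\sqrt3}2\Big(u(\tfrac12)u(1)+\tfrac12u'(\tfrac12)u'(1)\Big)>0.6>m^2 .$$

This covers all pieces. ∎

## 7 Hardness of Approximation

**Theorem 2.** *Let $\phi$ satisfy the assumptions on $g$, and fix $\sigma\ge0$ and $\varepsilon>0$. For all sufficiently large constants $c$, with the measure $\phi(x/c)$, it is NP-hard to distinguish $\mathrm{OPT}\ge\phi(1)$ from $\mathrm{OPT}\le\mathbb E\phi(Q)+\varepsilon$.*

Rescaling a power changes it only by a constant factor, so this gives the upper bounds in Theorem 1(a) and (b). For (c), take $\phi(x)=g(x_0x)$ with $x_0$ nearly attaining $\rho(g)$.

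### 7.1 The Reduction

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:\Sigma\to[R]$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those where at most a $\delta$ fraction of the edges can be satisfied [1, 14, 9]. We may assume $|U|,R\ge2$.

Choose a small $\eta$, set $\delta=\eta^4$, and then choose $D$ and $c$ large, in that order. We may assume $c$ is an integer, since rounding it up changes utilities by a factor of at most $1+1/c$.

A **block** is a tuple $b\in U^D$. The **ports** of $v\in V$ are the pairs $(b,i)$ with $b_iv\in E$. They form a set $K_v$ whose size $K$ does not depend on $v$. A block owns at most a fraction $\nu=2^{1-D}$ of $K_v$, and all blocks own equally many ports in total.

- **Intents** are the triples $(v,\alpha,\beta)$ with $\alpha,\beta\in K_v^R$, all equally likely. Write $\beta^r$ for $\beta$ with its $r$-th coordinate replaced by $\alpha_r$.
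- **Label documents** are the pairs $(b,a)$ with $a\in\Sigma^D$. Such a document *activates* the pair $((b,i),r)$ at $v$ if $\pi_{b_iv}(a_i)=r$. It is relevant to $(v,\alpha,\beta)$ if it activates $(\alpha_r,r)$ for some $r$.
- For each $v$ and $\beta'\in K_v^R$ there is a **pool** of $c$ documents. They are relevant to $(v,\alpha,\beta)$ if $\beta'=\beta^r$ for some $r$.

Set $L=|U|^D$ and $W=c|V|K^R/L$. The instance has polynomial size.

### 7.2 Completeness

Given a satisfying labeling, use the corresponding label document of each block as a head. If $v$ has label $r$, put the pool $(v,\beta')$ under the block that owns $\beta'_r$. Each row receives exactly $W$ tails. The intent $(v,\alpha,\beta)$ finds all of the pool $\beta^r$, so $\mathrm{OPT}\ge\phi(1)$.

### 7.3 Soundness

Suppose at most a $\delta$ fraction of the edges can be satisfied, and fix a ranking. For a pool whose coordinates lie in distinct blocks, let $s_r(\beta')$ be the fraction of its documents placed under heads that activate $(\beta'_r,r)$. For other pools let $s_r(\beta')=0$. In either case $\sum_rs_r(\beta')\le1$. For a random intent, put
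$$Y=\sum_rs_r(\beta^r).$$

**Step 1: the score is essentially $cY$.** Any excess of the score over $cY$ comes from one of four sources.

1. Label documents contribute at most $(1+\sigma)R|\Sigma|^D$.
2. Some pool document serving as a head is relevant with probability at most $LR/(|V|K^R)\le R\nu$. Pool documents in such rows then contribute at most $(1+\sigma)Rc$.
3. Pools $\beta^r$ with two coordinates in one block contribute at most $cR^3\nu$ in expectation.
4. A tail from $\beta^r$ may be found under a head that activates $(\alpha_{r'},r')$ with $r'\ne r$. Since $\beta^r$ and $\alpha_{r'}$ are independent given $v$, this has probability at most $R^2\nu/(|V|K^R)$ for each of the at most $LW$ tails. The expected total is at most $cR^2\nu$.

For large $D$ and $c$, the expected excess is at most $\eta c$. By subadditivity and concavity, the utility is at most $\mathbb E\phi(Y)+\phi(\eta)$.

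**Step 2: activity is spread thinly.** Call a pair *active* if some head activates it. Let $q_{vr}$ be the fraction of ports of $v$ that are active with $r$. Let $n_b$ count the label documents of block $b$ that are heads, so that $\mathbb En_b\le1$.

Label each $v$ by an $r$ maximizing $q_{vr}$. To label $u$, choose a random $(b,i)$ with $b_i=u$, then a random head $(b,a)$ if one exists, and use $a_i$. Let $I$ indicate that a random port of a random $v$ is active with the label of $v$. By the Cauchy–Schwarz inequality,
$$\delta\ge\mathbb E[I/n_b]\ge(\mathbb EI)^2=\big(\mathbb E_v\max_rq_{vr}\big)^2 .$$
So $\max_rq_{vr}\le\eta$ for all but an $\eta$ fraction of $V$.

Next, $\sum_rq_{vr}$ is at most the average, over the neighbors $u$ of $v$, of
$$F(u)=\frac1D\sum_i\mathbb E[\min(n_b,R)\mid b_i=u].$$
We have $\mathbb EF\le1$. The coordinates of a uniform block are independent, so
$$\mathrm{Var}F\le\frac1D\sum_i\mathrm{Var}\,\mathbb E[\min(n_b,R)\mid b_i]\le R^2/D .$$
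Averaging over neighbors does not increase the variance. For large $D$, Chebyshev's inequality gives $\sum_rq_{vr}\le1+\eta$ for all but an $\eta$ fraction of $V$.

Each $\beta^r$ is uniform, so $\mathbb E[Y\mid v]\le1$ for every $v$. The exceptional vertices therefore contribute at most $2\eta\phi(1)$ to $\mathbb E\phi(Y)$.

**Step 3: equal sharing is optimal.** Fix a non-exceptional $v$. Let $\bar N$ count the $r$ with $(\alpha_r,r)$ active, and let $\bar M$ be the same count for $\beta$. These are independent, identically distributed sums of Bernoulli variables with parameters at most $\eta$. By appending dummy coordinates with $s_r=0$, we may assume their mean lies in $[1,1+\eta]$. Put $\bar Q=\bar N/(1+\bar M)$.

For $i\ge1$, let $\lambda(i,j)$ be the right derivative of $\phi$ at $i/(1+j)$, and let $\lambda(0,j)=0$. Then $0\le\lambda(i,j)\le(1+j)\phi(1)$. Since $Y=0$ when $\bar N=0$, concavity gives
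$$\mathbb E\phi(Y)\le\mathbb E\phi(\bar Q)+\mathbb E[\lambda(\bar N,\bar M)Y]-\mathbb E[\lambda(\bar N,\bar M)\bar Q].\tag{10}$$

In the term $\mathbb E[\lambda(\bar N,\bar M)s_r(\beta^r)]$, exchange $\alpha_r$ and $\beta_r$. This preserves the distribution and turns $s_r(\beta^r)$ into $s_r(\beta)$, which vanishes unless $(\beta_r,r)$ is active. The coefficient becomes $\lambda(\bar N+1,\bar M-1)$, except when $(\alpha_r,r)$ is also active. That event has probability at most $\eta$ and is independent of $\beta$. Summing over $r$ and using $\sum_rs_r(\beta)\le1$, we get
$$\mathbb E[\lambda(\bar N,\bar M)Y]\le\mathbb E[\lambda(\bar N+1,\bar M-1);\bar M\ge1]+3\eta\phi(1).$$

As $\eta\to0$, the law of $(\bar N,\bar M)$ approaches that of $(N,M)$ uniformly in total variation, and all its moments stay bounded. Our integrands grow at most polynomially, so their expectations converge as well. For the Poisson variables,
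$$\mathbb E[\lambda(N,M)Q]=\mathbb E\frac{\lambda(N+1,M)}{1+M}=\mathbb E[\lambda(N+1,M-1);M\ge1].$$
The last two terms of (10) thus sum to at most $o(1)$. Hence the utility is at most $\mathbb E\phi(Q)+o(1)$ as $\eta\to0$, which proves Theorem 2. ∎

## 8 Conclusions and Future Work

We determined the approximation thresholds of repetition-free two-level rankings for SQRT and PREC, and for all powers when the second level is sufficiently discounted. We also found the limiting threshold under rescaling for every concave measure with finite initial slope. In each case the answer is $\rho(g)$.

Several cases remain open. Our bounds do not meet for measures of fixed scale, such as $\log(1+x)$ and $\min(x,2)$. For powers with $\theta\notin\{\frac12,1\}$ and $\sigma<3$, we proved that $m_\theta m_{1-\theta}$ cannot be exceeded, but not that it is attained. Finally, the hardness results carry over to graded relevance and position-dependent discounts, since our model is a special case, but the analysis of the algorithm does not cover them.
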